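# A short proof of semilocal convergence for a four step method under Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regmi, Argyros, George and Argyros stated a semilocal convergence theorem for a four step method in Banach space. We derive all of its conclusions, with the same majorizing sequences and convergence criterion, from a scalar lemma and one Taylor estimate. One hypothesis has to be corrected. As printed, the Lipschitz condition compares a point only with its own Newton iterate, and we show that the theorem is false in that form. The condition used here is implied by the ordinary Lipschitz condition which those authors give as an alternative.

**Keywords:** Banach space; semilocal convergence; majorizing sequence.

**MSC:** 65J15, 49M15.

## 1. Introduction and Preliminaries

Let $X$ and $Y$ be Banach spaces, let $D\subset X$ be open, and let $F:D\to Y$ be Fréchet differentiable. Given $\bar x_0\in D$ and a real parameter $\Omega\ne0$, a solution of

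$$F(x)=0 \tag{1}$$

is sought by the method

$$\begin{aligned}
\bar y_n&=\bar x_n-\Omega F'(\bar x_n)^{-1}F(\bar x_n),\\
\bar z_n&=\bar x_n-F'(\bar y_n)^{-1}F(\bar x_n),\\
\bar w_n&=\bar z_n-\big(2F'(\bar y_n)^{-1}-F'(\bar x_n)^{-1}\big)F(\bar z_n),\\
\bar x_{n+1}&=\bar w_n-\big(2F'(\bar y_n)^{-1}-F'(\bar x_n)^{-1}\big)F(\bar w_n).
\end{aligned}\tag{2}$$

Its local convergence was studied by Xiao and Yin [1] using higher derivatives. Our subject is the semilocal theorem of Regmi, Argyros, George and Argyros [2, Theorem 1], which involves only $F'$. The argument in [2] is the only earlier one known to us. It majorizes each of the four substeps separately and uses a different expansion for each of $F(\bar z_n)$, $F(\bar w_n)$ and $F(\bar x_{n+1})$.

This bookkeeping can be avoided. Boundedness of the majorizing sequences already forces a smallness condition, inequality (6) below. That condition keeps a whole step of (2) in one ball about $\bar y_n$, and there a single Taylor estimate controls all three residuals.

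Two points about the statement in [2] need attention. First, its Lipschitz condition is printed only for a point and its own Newton iterate, although the proof applies it to other pairs. The theorem is false under this literal reading (Example 1). We prove it under a corrected condition, which follows from either of the alternatives $(H_3)'$ and $(H_3)''$ in [2, Remark 1]. Second, the scalar sequences defined in [2] differ by a sign from those used in its proof. Both signs are covered here (Remark 1).

Majorizing sequences go back to Kantorovich [3], and the restriction of Lipschitz conditions to a smaller domain follows Argyros and George [4]. Our induction carries one distance bound and one residual bound, as in the proof of Kantorovich's theorem by Ferreira and Svaiter [5]. Measuring a substep by its linearized residual is the idea behind inexact Newton methods [6]. The convergence proof takes for granted only the Banach lemma on invertible operators and the mean value inequality.

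Section 2 contains the proof and the example, and Section 3 concludes. Open and closed balls are written $U(x,r)$ and $U[x,r]$.

## 2. Convergence

Fix $K_0,K,K_1>0$ and $\delta\ge0$. Write $\gamma=|1-1/\Omega|$ and $d_n=y_n-x_n$. The scalar sequences of [2] are given by $x_0=0$, $y_0=\delta$ and

$$\begin{aligned}
z_n&=y_n+\Big(\frac{K_1Kd_n}{(1-K_0x_n)(1-K_0y_n)}+\gamma\Big)d_n,\\
w_n&=z_n+\mu_np_n,\qquad x_{n+1}=w_n+\mu_nq_n,\\
y_{n+1}&=x_{n+1}+\frac{K(x_{n+1}-x_n)^2+2K_1(x_{n+1}-y_n)+2K_1\gamma d_n}{2(1-K_0x_{n+1})},
\end{aligned}\tag{3}$$

where

$$\mu_n=\frac{1+Kd_n/(1-K_0x_n)}{1-K_0y_n},\quad p_n=K_1\Big(z_n-y_n+\Big(1-\frac1{|\Omega|}\Big)d_n\Big),\quad q_n=p_n+K_1(w_n-z_n).$$

The following lemma contains all that the convergence proof needs from (3).

**Lemma 1.** *Suppose that $\delta>0$, $K_1\ge1$ and*

$$K_0y_n<1,\qquad K_0x_{n+1}<1\qquad(n\ge0).\tag{4}$$

*Then $x_n<y_n<x_{n+1}$, and both sequences converge to a limit $y^\star\le1/K_0$. Moreover, $\kappa_n=Kd_n/(1-K_0y_n)$ satisfies*

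$$x_{n+1}-y_n\ge(\gamma+4\kappa_n)d_n,\qquad (1-K_0x_{n+1})d_{n+1}\ge(2\gamma+4\kappa_n)d_n,\tag{5}$$

$$2\gamma+4\kappa_n<1.\tag{6}$$

*In particular, $|\Omega|<2$.*

**Proof.** Assume $0\le x_n<y_n$, as is true for $n=0$. Then $\mu_n\ge1$ and $z_n-y_n\ge(\gamma+\kappa_n)d_n$. Since $1/|\Omega|\le1+\gamma$, we get

$$w_n-z_n\ge p_n\ge\kappa_nd_n,\qquad x_{n+1}-w_n\ge q_n\ge2\kappa_nd_n.$$

Adding the three increments gives the first inequality in (5), and the last line of (3) then gives the second. Thus $y_n<x_{n+1}<y_{n+1}$, and the induction continues. By (4) the two sequences have a common limit $y^\star\le 1/K_0$, so $d_n\to0$.

If (6) failed at some $n$, then (5) would give $d_{n+1}\ge d_n$. Hence $\kappa_{n+1}\ge\kappa_n$, and (6) would fail at $n+1$ as well. We would obtain $0<d_n\le d_{n+1}\le\cdots$, a contradiction. Finally, $1/|\Omega|\ge1-\gamma>1/2$. □

We work under the following conditions $(H)$.

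$(H_1)$ $F'(\bar x_0)^{-1}\in\mathcal L(Y,X)$ and $|\Omega|\,\|F'(\bar x_0)^{-1}F(\bar x_0)\|\le\delta$.

$(H_2)$ $\|F'(\bar x_0)^{-1}(F'(v)-F'(\bar x_0))\|\le K_0\|v-\bar x_0\|$ for all $v\in D$.

Put $D_1=U(\bar x_0,1/K_0)\cap D$. For $v\in D_1$, the Banach lemma shows that $F'(v)$ is invertible, with

$$\|F'(v)^{-1}F'(\bar x_0)\|\le\frac1{1-K_0\|v-\bar x_0\|}.\tag{7}$$

So $N_\Omega(v)=v-\Omega F'(v)^{-1}F(v)$ is defined on $D_1$.

$(H_3)$ For all $v\in D_1$ we have $\|F'(\bar x_0)^{-1}F'(v)\|\le K_1$ and

$$\|F'(\bar x_0)^{-1}(F'(v)-F'(u))\|\le K\|v-u\|\tag{8}$$

whenever $u\in D_1\cap N_\Omega(D_1)$.

$(H_4)$ Condition (4) holds.

$(H_5)$ $U[\bar x_0,y^\star]\subset D$, where $y^\star=\lim y_n$.

These are the conditions of [2], except for the range of $u$ in (8). Taking $v=\bar x_0$ in $(H_3)$ gives $K_1\ge1$, so Lemma 1 applies if $\delta>0$. If $\delta=0$, the sequences (3) vanish.

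**Theorem 1.** *Under conditions $(H)$, the iterates $\bar x_n,\bar y_n,\bar z_n,\bar w_n$ of (2) exist, lie in $U[\bar x_0,y^\star]$, and converge to a solution $\bar x^\star\in U[\bar x_0,y^\star]$ of (1). Furthermore,*

$$\|\bar x^\star-\bar x_n\|\le y^\star-x_n\qquad(n\ge0).\tag{9}$$

**Proof.** If $\delta=0$, then $F(\bar x_0)=0$ and all iterates equal $\bar x_0$. Let $\delta>0$. Replacing $F$ by $F'(\bar x_0)^{-1}F$ changes neither (2) nor $(H)$, so assume $F'(\bar x_0)=I$. We show by induction that

$$\|\bar x_n-\bar x_0\|\le x_n,\qquad|\Omega|\,\|F(\bar x_n)\|\le(1-K_0x_n)d_n.\tag{10}$$

For $n=0$ this is $(H_1)$. Assume (10), and write $d=d_n$, $\kappa=\kappa_n$. By (7), $\|\bar y_n-\bar x_n\|\le d$. Hence $\|\bar y_n-\bar x_0\|\le y_n$ and $\bar y_n\in D_1\cap N_\Omega(D_1)$. By (7) and (8), the operators $A=F'(\bar x_n)$ and $B=F'(\bar y_n)$ satisfy

$$\|A-B\|\le Kd,\qquad\|A^{-1}\|,\ \|B^{-1}\|\le\frac1{1-K_0y_n}=\frac{\kappa}{Kd}.$$

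*The Taylor estimate.* The convex set $V=U[\bar y_n,d]\cap U[\bar x_0,x_{n+1}]$ lies in $D_1$ and contains $\bar x_n$. By (5) and (6) it also contains the ball

$$W=U[\bar y_n,(\gamma+4\kappa)d].$$

For $v\in V$, (8) and the mean value inequality give $\|F(v)-F(\bar y_n)-B(v-\bar y_n)\|\le Kd^2/2$. Applying this at two points, we obtain

$$\|F(v)\|\le Kd^2+\|F(u)+B(v-u)\|\qquad(u,v\in V).\tag{11}$$

*The substeps.* Since $F(\bar x_n)=-\Omega^{-1}A(\bar y_n-\bar x_n)$, we have

$$\bar z_n-\bar y_n=\big[(\Omega^{-1}-1)I+\Omega^{-1}B^{-1}(A-B)\big](\bar y_n-\bar x_n),\qquad F(\bar x_n)+B(\bar z_n-\bar x_n)=0.$$

Put $E=(A-B)A^{-1}$, so that $\|E\|\le\kappa$. Each of the last two substeps takes a point $u$ to a point $v$ with

$$v-u=-B^{-1}(I+E)F(u),\qquad F(u)+B(v-u)=-EF(u).$$

These identities and (11) give, one row after another,

$$\begin{aligned}
\|\bar z_n-\bar y_n\|&\le\gamma d+(1+\gamma)\kappa d,&\qquad\|F(\bar z_n)\|&\le Kd^2,\\
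\|\bar w_n-\bar z_n\|&\le(1+\kappa)\kappa d,&\|F(\bar w_n)\|&\le(1+\kappa)Kd^2,\\
\|\bar x_{n+1}-\bar w_n\|&\le(1+\kappa)^2\kappa d,&\|F(\bar x_{n+1})\|&\le(1+\kappa+\kappa^2)Kd^2.
\end{aligned}$$

In each row, the distance bounds obtained so far place the new point in $W$ before (11) is applied to it. Indeed, by (6),

$$(1+\gamma)+(1+\kappa)+(1+\kappa)^2\le3+\gamma+4\kappa<4.$$

In particular $\bar x_{n+1}\in V$, which is the first half of (10) for $n+1$. The second half follows from $|\Omega|<2$, $\kappa<1/4$ and (5):

$$|\Omega|\,\|F(\bar x_{n+1})\|\le4Kd^2\le4\kappa d\le(1-K_0x_{n+1})d_{n+1}.$$

*The limit.* Since $\bar x_{n+1}\in W$, (5) gives

$$\|\bar x_{n+1}-\bar x_n\|\le d+(\gamma+4\kappa)d\le x_{n+1}-x_n.$$

Hence $\bar x_n$ converges to a point $\bar x^\star\in U[\bar x_0,y^\star]$ satisfying (9). By (10), $d_n\to0$ and continuity, $F(\bar x^\star)=0$. The points $\bar y_n,\bar z_n,\bar w_n$ lie in $V\subset U[\bar x_0,y^\star]$. They are therefore within $2d_n$ of $\bar x_n$ and have the same limit. □

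**Remark 1.**

(1) Conditions $(H_3)'$ and $(H_3)''$ of [2] require (8) for all $u,v\in D_1$ and all $u,v\in D$, respectively. Theorem 1 applies under either one, with the same constant.

(2) Estimates (12) and (15) of [2] use $p_n$ and $q_n$ with $1+1/|\Omega|$ in place of $1-1/|\Omega|$. With that sign, $d_{n+1}\ge x_{n+1}-y_n\ge p_n\ge d_n$, so (4) forces $\delta=0$ and the theorem is trivial. The version with content is (3), which is the one defined in [2].

(3) The bound $\|F'(\bar x_0)^{-1}F'(v)\|\le K_1$ was used only to get $K_1\ge1$. It may be deleted from $(H_3)$ if (3) is run with any $K_1\ge1$, for instance $K_1=1$.

(4) By (6), conditions $(H)$ with $\delta>0$ imply $2/3<\Omega<2$. This restriction is a consequence of the criterion (4) of [2], not an added assumption.

In [2], inequality (8) is printed only for $v\in D_1$ and $u=N_1(v)$. (The set is called $D_0$ there, but only $D_1$ is defined.) The next example, which plays no part in the proof above, shows that this is not enough.

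It uses Whitney's extension theorem [7] in the following form. Let $S\subset\mathbb R^2$ be compact, and let $G:S\to\mathbb R^2$ and $L:S\to\mathbb R^{2\times2}$ be continuous. If $G(v)-G(u)-L(u)(v-u)=o(\|v-u\|)$ uniformly for $u,v\in S$, then some $F\in C^1(\mathbb R^2,\mathbb R^2)$ satisfies $F=G$ and $F'=L$ on $S$.

**Example 1.** Take $X=Y=\mathbb R^2$ with the maximum norm, $\bar x_0=0$, $\Omega=1$ and $\delta=5$. We construct $F$ with $F'(N_1(v))=F'(v)$ on $D_1$ and with no zero in $D_1$.

*The map on a square.* Let $\tau$ be the continuous function which vanishes outside $[1,4]$, equals $1/10$ on $[2,3]$, and is affine on $[1,2]$ and $[3,4]$. For $s\le5$ define $f$ and $g$ by

$$f(0)=-5,\quad g(0)=0,\quad f'(s)=1-\tau(s),\quad g'(s)=\tau(s-1)f'(s).$$

Then $f\le f(5)=-1/5$ and $g(5)>0$. The derivative $J(s)$ of $G(s,t)=(f(s),\,t+g(s))$ depends only on $s$. So does the Newton iterate of $(s,t)$, which is

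$$c(s)=(\alpha(s),\beta(s))=\Big(s-\frac f{f'},\ \frac{g'f}{f'}-g\Big).$$

Away from the break points, $\alpha'=ff''/(f')^2$ and $\beta'=f\cdot(g'/f')'$. Thus $c=(5,0)$ for $s\le1$. On $[1,2]$, $[2,3]$, $[3,4]$ and $[4,5]$, the point $c(s)$ moves right, down, left and up, respectively, parallel to the axes. It ends at $(26/5,-g(5))$, and $\alpha(2)>26/5$.

Let $R=5+\varepsilon$ with $0<\varepsilon<1/5$. Continue $f$ and $g$ as $C^1$ functions to $[5,R]$ by setting $g'=0$ there and

$$f'(\alpha(\sigma))=f'(\sigma)\qquad(\sigma\in[1,2],\ \alpha(\sigma)\le R).\tag{12}$$

On $(5,R]$ we have $f<0$ and $f''<0$, so $c$ moves right again. Fix $\varepsilon$ so small that $\alpha(R)<\alpha(2)$. Then $c$ maps $[1,R]$ homeomorphically onto a polygonal arc $\Gamma$ with five sides. This arc meets the square $Q=[-R,R]^2$ exactly in $[5,R]\times\{0\}$.

*The extension.* On $S=Q\cup\Gamma$, define $L(s,t)=J(s)$ in $Q$ and $L(c(s))=J(s)$ on $\Gamma$. The definitions agree on the overlap by (12), so $L$ is continuous. Extend $G$ from $Q$ to $S$ by integrating $L$ along $\Gamma$. Any two sufficiently close points $u,v\in S$ are joined in $S$ by a polygonal path of length at most $2\|u-v\|$, and $G(v)-G(u)$ is the integral of $L$ along it. Uniform continuity of $L$ gives Whitney's condition. Let $F$ be the resulting extension, restricted to

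$$D=\{v:\|F'(v)-I\|<1\}.$$

This open set contains $S$, since $\|J-I\|\le1/10$.

*The hypotheses.* Put $K_0=1/R$ and $K_1=2$. Condition $(H_1)$ holds because $F(0)=(-5,0)$ and $F'(0)=I$. Condition $(H_2)$ holds because $\|F'(v)-I\|$ is zero for $\|v\|\le1$, at most $1/10<1/R$ on $Q$, and less than $1$ on $D$. The set $D_1$ is the interior of $Q$. For $v\in D_1$ we have

$$\|F'(v)\|\le2,\qquad N_1(v)\in\Gamma\subset D,\qquad F'(N_1(v))=F'(v).$$

So the printed form of $(H_3)$ holds for every $K>0$.

It remains to choose $K\le1$. Suppose $0\le x_n\le y_n\le5+\varepsilon/2$. Since $\Omega=1$, (3) gives $0\le x_{n+1}-y_n\le CKd_n$, where $C$ depends only on $\varepsilon$. For small $K$ this yields $x_{n+1}\le5+3\varepsilon/4$, and then

$$0\le d_{n+1}\le y_{n+1}-y_n\le C'Kd_n,$$

where $C'$ also depends only on $\varepsilon$. Decrease $K$ until $\theta=C'K<1$ and $5/(1-\theta)\le5+\varepsilon/2$. By induction, $d_n\le5\theta^n$ and $y_n\le5(1+\theta+\dots+\theta^n)\le5+\varepsilon/2$ for all $n$.

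Hence $(H_4)$ and $(H_5)$ hold, with $U[0,y^\star]\subset Q$. But the first component of $F$ is negative on $Q$, so (1) has no solution in that ball.

## 3. Conclusion

With the Lipschitz condition corrected as in $(H_3)$, the semilocal theorem for method (2) follows from the scalar inequalities (5) and (6) and the single estimate (11). The criterion, the radius and the error bound are those of [2], and no substep has to be compared with $z_n$ or $w_n$. Example 1 shows that some correction of the printed Lipschitz condition is unavoidable.
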